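\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Addition-Only Multiplication and Pascal's Triangle:\\
A Short Proof of the Cussen--Ullman Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cussen's algorithm multiplies a vector by a scalar by repeatedly sorting, removing duplicates, and taking differences. Cussen and Ullman showed that $jn$ additions suffice for a vector of $n$ positive odd integers no larger than $k$, provided $n\ge\frac{j+1}{2}k^{1/j}\log_2k$. Here $j$ is a positive integer, and shifts and preprocessing are not counted. We give a short proof, with the same constant, that applies directly to the algorithm. One induction shows that if $m$ distinct numbers remain after $j-1$ rounds, then $\binom{m+j-1}{j}\le k$, and the theorem follows at once. This inequality is best possible for the version of the algorithm that does not remove factors of 2.
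\end{abstract}

\section{Introduction}
\label{intro-sect}

This paper gives a simpler proof of the main theorem of Cussen and Ullman \cite[Theorem~5.1]{cu}, which bounds the number of additions that replace the multiplications in a vector-scalar product. Their algorithm replaces a list by the list of its distinct consecutive differences, and repeats. The task is to show that the list soon becomes short.

The idea of the proof is to read the computation backward. If $m$ distinct numbers are left at the end, then in increasing order they are at least $1,2,3,4,\ldots$. They came from disjoint gaps in the previous list, so that list has $m$ members that are at least the running sums $1,3,6,10,\ldots$. The list before that has members at least $1,4,10,20,\ldots$, and so on through the diagonals of Pascal's triangle. No number in the input exceeds $k$, so $m$ cannot be large.

\subsection{Background and Earlier Work}
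\label{background-subsect}

The product of two $n$-by-$n$ matrices is a sum of $n$ outer products, and each outer product consists of $n$ multiples of a single vector. A bound of $jn$ additions for one such multiple therefore means that $j$ additions, on average, do the work of one multiplication. Ramapragada and Banerjee \cite{rb} have used the algorithm in this way on encrypted matrices; they refer to \cite{cu} for its theoretical analysis.

The proof in \cite{cu}, the only earlier analysis of this kind known to us, uses two mutually recursive cost functions and four rules relating them. It splits each list of differences into small and large elements, unrolls the recurrences, chooses a sequence of thresholds to balance the terms, and sums the costs of the pieces. We need no recurrence for the cost, no splitting, and no thresholds. What we do take from \cite{cu} is the observation that $m$ distinct differences have a sum at least quadratic in $m$ (Example~2.2 and Rule~3 there). That observation is the case $j=2$ of our Lemma~\ref{pascal-lem}.

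Computing many multiples of one number by additions is an old subject; see Brauer \cite{brauer} and Yao \cite{yao}. If one may abandon Cussen's algorithm, then Brauer's table method also achieves $jn$ additions, as we explain in Section~\ref{table-subsect}. That argument says nothing about sorting and differencing, which is what the theorem of \cite{cu} is meant to analyze. Differences of sorted coefficients were used earlier in filter design \cite{nakayama}. Sets whose iterated differences are already increasing are studied under the name of higher convexity \cite{hrr}. For such sets, repeated summation is the obvious way to bound the largest element from below; our point is that it still works when the differences are reordered and duplicates are discarded.

\subsection{The Cost Model}
\label{model-subsect}

We count operations as in \cite{cu}. A shift-and-add, $x:=x+2^hy$, is one addition. Shifts and copies are free. So is the work of sorting and differencing the vector, which does not depend on the scalar and is shared by all its multiples. Throughout, $n$, $k$, and $j$ are positive integers. We write $C(n,k)$ for the number of additions needed, in the worst case, to multiply a vector of $n$ positive odd integers, each at most $k$, by a scalar $c$.

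The base case of the algorithm is \emph{Russian-Peasants multiplication}, which forms $cs$ as a sum of shifted copies of $c$, one for each 1 in the binary representation of $s$. If there are $w$ such bits, then $s\ge2^{w-1}$, and the sum takes $w-1\le\log_2s$ additions.

\section{Cussen's Algorithm}
\label{algo-sect}

To \emph{align} a positive integer is to divide it by the largest power of 2 that divides it. The \emph{gaps} of a set of positive integers $s_1<\cdots<s_m$ are the $m$ disjoint intervals $(s_{i-1},s_i]$, where $s_0=0$. Their lengths are the differences $d_i=s_i-s_{i-1}$.

Let $V$ be a vector of $n$ positive integers, each at most $k$. The algorithm with $T$ \emph{rounds} computes $cV$ as follows.

\begin{enumerate}
\item
\emph{Compress}: Let $S_0$ be the set of aligned entries of $V$. For $t=0,\ldots,T-1$, let $S_{t+1}$ be the set of aligned lengths of the gaps of $S_t$.

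\item
\emph{Multiply}: Compute $cs$ for each $s\in S_T$ by Russian-Peasants multiplication.

\item
\emph{Accumulate}: For $t=T-1,\ldots,0$, compute the multiples of the elements of $S_t$ from $cs_1=cd_1$ and $cs_i=cs_{i-1}+cd_i$. Each $cd_i$ is a shift of a product already known for $S_{t+1}$, so this takes $|S_t|-1$ additions.

\item
\emph{Copy}: Obtain each entry of $cV$ by shifting one of the products for $S_0$.
\end{enumerate}

The version \emph{without alignment} is the same, except that no powers of 2 are removed. In either version, every $S_t$ has at most $n$ elements, each at most $k$, and the number of additions is at most
\begin{equation}
\label{cost-eq}
\sum_{t=0}^{T-1}\bigl(|S_t|-1\bigr)+\sum_{s\in S_T}\log_2s .
\end{equation}

\begin{example}
\label{run-ex}
Let $V=[35,5,11,29,5,17,49]$, so $S_0=\{5,11,17,29,35,49\}$. The gaps have lengths $5,6,6,12,6,14$, and aligning them gives $S_1=\{3,5,7\}$. The next lengths are $3,2,2$, so $S_2=\{1,3\}$. With two rounds, we spend one addition on $S_2$, two on $S_1$, and five on $S_0$.
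\end{example}

\section{A Bound on the Number of Additions}
\label{upper-sect}

Each round costs fewer than $n$ additions. So to reach a total of $jn$, we may spend $j-1$ rounds making the list short enough that Russian-Peasants multiplication finishes it with $n$ more. Everything in this section holds with or without alignment.

\subsection{How Many Numbers Survive?}
\label{pascal-subsect}

\begin{lemma}
\label{pascal-lem}
If the entries of $V$ are positive integers at most $k$, and $S_{j-1}$ has $m$ elements, then
\[
\binom{m+j-1}{j}\le k .
\]
\end{lemma}

\begin{proof}
We show by induction on $p=1,\ldots,j$ that $S_{j-p}$ contains elements $a_1<\cdots<a_m$ with
\[
a_i\ge\binom{i+p-1}{p}\qquad\text{for } i=1,\ldots,m.
\]
The lemma then follows from the case $p=j$, $i=m$. For $p=1$, the claim says that the $i$th smallest element of $S_{j-1}$ is at least $i$.

Suppose we have $a_1<\cdots<a_m$ for some $p<j$. For each $a_i$, choose one gap of $S_{j-p-1}$ that produced it. These $m$ gaps are distinct, and the one chosen for $a_i$ has length at least $a_i$. Their right endpoints, in increasing order, are elements $b_1<\cdots<b_m$ of $S_{j-p-1}$. The interval $(0,b_i]$ contains $i$ of the chosen gaps. They are disjoint, so $b_i$ is at least the sum of some $i$ of the $a$'s, and hence at least the sum of the $i$ smallest. By Pascal's rule,
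\[
b_i\ \ge\ a_1+\cdots+a_i\ \ge\ \sum_{\ell=1}^{i}\binom{\ell+p-1}{p}\ =\ \binom{i+p}{p+1},
\]
which is the claim for $p+1$.
\end{proof}

\subsection{The Cussen--Ullman Theorem}
\label{main-subsect}

\begin{theorem}
\label{main-th}
Suppose that
\[
n\ge\frac{j+1}{2}\,k^{1/j}\log_2k .
\]
Then the algorithm with $j-1$ rounds uses at most $jn$ additions on every vector of $n$ positive integers no larger than $k$. In particular, $C(n,k)\le jn$.
\end{theorem}

\begin{proof}
Let $m=|S_{j-1}|$. By Lemma~\ref{pascal-lem}, and the inequality of arithmetic and geometric means for $1,2,\ldots,j$,
\[
m^j\ \le\ m(m+1)\cdots(m+j-1)\ \le\ j!\,k\ \le\ \Bigl(\frac{j+1}{2}\Bigr)^{j}k .
\]
Thus $m\le\frac{j+1}{2}k^{1/j}$, and \eqref{cost-eq} is at most $(j-1)n+m\log_2k\le jn$.
\end{proof}

\begin{example}
\label{sharp-ex}
Without alignment, Lemma~\ref{pascal-lem} cannot be improved. Take as input the numbers $\binom{i+j-1}{j}$ for $i=1,\ldots,m$, the largest of which is $\binom{m+j-1}{j}$. Each round moves to the preceding diagonal of Pascal's triangle, and after $j-1$ rounds we have $\{1,\ldots,m\}$. For $j=3$ and $m=4$, the sets are $\{1,4,10,20\}$, $\{1,3,6,10\}$, and $\{1,2,3,4\}$.
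\end{example}

\begin{example}
\label{numbers-ex}
The lemma can also be applied at every level at once. Let $k=2^{24}$. Each of $\binom{5794}{2}$, $\binom{467}{3}$, $\binom{144}{4}$, and $\binom{75}{5}$ exceeds $k$, so $S_1$, $S_2$, $S_3$, and $S_4$ have at most $5792$, $464$, $140$, and $70$ elements, respectively. By \eqref{cost-eq}, four rounds use at most
\[
n+5792+464+140+70\cdot24=n+8076
\]
additions. Hence $2n$ additions suffice for $n\ge8076$, whereas Theorem~\ref{main-th} asks for $n\ge147{,}456$.
\end{example}

\section{Two Variations}
\label{variations-sect}

The proof is complete. We close by considering what happens if the recursion is not stopped after $j-1$ rounds, and what happens if a different algorithm is allowed.

\subsection{Deeper Recursion}
\label{deeper-subsect}

With alignment, the bound of Theorem~\ref{main-th} holds for every number of rounds $T\ge j-1$. To see why, let $S_T$ consist of the odd numbers $s_1<\cdots<s_m$. For $i\ge2$ the difference $d_i$ is even, so after alignment it is at most $s_i/2$. Since $d_1=s_1$,
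\[
\sum_{s\in S_{T+1}}\log_2s\ \le\ \sum_{s\in S_T}\log_2s-(m-1).
\]
The extra round costs $m-1$ additions, so \eqref{cost-eq} does not increase with $T$. The same inequality shows that the list eventually has a single element, after which further rounds change nothing and cost nothing. Thus the aligned algorithm, run until one number is left, uses at most $jn$ additions for every $j$ that satisfies the hypothesis. It does not need to know $j$.

\subsection{Tables in Place of Differences}
\label{table-subsect}

If only the inequality $C(n,k)\le jn$ is wanted, by any method whatever, one can use Brauer's idea \cite{brauer} of a large radix. For $k=1$ there is nothing to do. For $k\ge2$, let $w=\lceil(\log_2k)/j\rceil$, and tabulate $c,3c,5c,\ldots,(2^w-1)c$ with $2^{w-1}-1<k^{1/j}$ additions. An odd $v\le k$ has at most $j$ digits in radix $2^w$, and $c$ times any nonzero digit is a shift of a table entry. So $cv$ takes at most $j-1$ more additions. The total is below $(j-1)n+k^{1/j}$, which is at most $jn$ under the hypothesis of Theorem~\ref{main-th}. This method never forms the sets $S_t$, so it gives no bound on the cost of Cussen's algorithm.

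\section{Attribution}

According to \cite{cu}, the algorithm is due to Daniel Cussen, and the bound $C(n,k)\le jn$ and its original proof are due to Jeffrey Ullman. The method of Section~\ref{table-subsect} is Brauer's. The contribution of this paper is Lemma~\ref{pascal-lem} for general $j$, the proof of the theorem from it, and the consequences drawn in Examples~\ref{sharp-ex} and~\ref{numbers-ex} and Section~\ref{deeper-subsect}.

\end{document}
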